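# Asymptotic Inverse Sampling at the Effective Sample Size, with an Application to Sample Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under complex designs, likelihood ratio statistics have weighted chi-square limits whose calibration requires design information. We show that the data producer can remove the design effects by deleting records. Suppose that sample proportions are asymptotically normal with a consistently estimable covariance. Let $\delta<\infty$ be the larger of one and the largest design effect of a function of the released variables. For every $\rho<1/\delta$, we construct a subsample of about $\rho n$ of the $n$ records that behaves like a sample drawn with replacement. For fixed finite populations, under equicontinuity and identification conditions, it gives standard chi-square limits for sample empirical likelihood with bounded, possibly non-differentiable estimating functions. If the records are conditionally independent and satisfy a chi-square information condition, the subsample is asymptotically independent and identically distributed in total variation. In a nonparametric cluster model, no procedure can exceed the fraction $1/\delta$.

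*Key words and phrases:* Design effect, Effective sample size, Inverse sampling, Oracle property, Public-use survey data, Total variation distance, Wilks' theorem.

## 1. Introduction

Most statistical methods are developed for independent observations, and most survey data are stratified and clustered. The usual remedy is to adapt one method at a time. Rao and Scott (1981) did so for contingency tables, where the limiting distribution is a weighted sum of chi-square variables and the weights are generalized design effects. Lumley and Scott (2014) obtained similar results for regression models.

Empirical likelihood has followed the same path. Wu and Rao (2006) adjusted the ratio statistic by a design effect. Chen and Kim (2014), Berger and De La Riva Torres (2016) and Oguz-Alper and Berger (2016) obtained standard limits for particular designs. Zhao, Haziza and Wu (2022) treated general designs, non-differentiable estimating functions and variable selection. Their tests have standard chi-square limits under probability proportional to size (PPS) sampling with replacement or with negligible sampling fractions. Other designs require eigenvalues that depend on information often withheld from users. In their own application, stratum indicators were unavailable and the design had to be treated as single-stage. Replication weights can supply this information (Zhao, Rao and Wu, 2020; Kim, Rao and Wang, 2024), but each method still needs its own calibration.

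Inverse sampling changes the data and leaves the methods alone. Hinkins, Oh and Scheuren (1997) proposed to extract a simple random sample from a complex one, and Rao, Scott and Benhin (2003) developed the theory. Their algorithms are specific to the design, and the subsamples are small. The size is limited by the smallest stratum sample size in stratified sampling, and by the number of sampled clusters in cluster sampling. Within-cluster resampling (Hoffman, Sen and Weinberg, 2001) also keeps one record per cluster. These sizes can be far below Kish's (1965) effective sample size, which is the sample size divided by the design effect.

This paper shows that the effective sample size can be reached asymptotically when the selection is allowed to depend on the records. We assume throughout that sample proportions are asymptotically normal, that the producer can estimate their covariance, and that the design effects are bounded. Let $\delta$ be the larger of one and their supremum. A single algorithm, which keeps any fraction below $1/\delta$ of the sample, gives three results.

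(i) For fixed finite populations and under equicontinuity conditions, the empirical process of the subsample has the same limit as under sampling with replacement. Sample empirical likelihood ratio tests with bounded, regularly identified estimating functions then have standard chi-square limits.

(ii) Suppose that the records are independent given the design variables and cluster effects, and satisfy a chi-square information condition. Then the total variation distance between the subsample and an independent and identically distributed (iid) sample tends to zero. Limiting sizes, coverage probabilities and oracle properties of all iid procedures carry over.

(iii) In a nonparametric model with $b$ records per cluster, no procedure exceeds the fraction $1/\delta$, even if it may create synthetic records. For exchangeable, positively correlated clusters, selection rules that ignore the records cannot exceed $1/b$.

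Some of our tools have precedents. Gaussian approximation and rounding of multinomial counts are familiar from the comparison of experiments (Carter, 2002). The total variation criterion is that of sample amplification (Axelrod et al., 2020). Bai and Hsing (2005) and Han and Niles-Weed (2024) showed that shuffling can leave only a bounded divergence from independence, and we borrow from the latter the use of a complex Gaussian integral to bound a chi-square divergence. Our main technical step shows that the remaining dependence is carried almost entirely by finitely many cell counts, where subsampling can correct it.

Section 2 presents the algorithm and the design-based theory. Total variation equivalence and optimality are given in Section 3. Section 4 discusses implementation, and Section 5 contains additional remarks. All proofs are in the Supplementary Material below.

## 2. Inverse Sampling for Complex Surveys

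Consider a sequence of samples $\mathcal S$ with expected size $n\to\infty$. Unit $i$ has a record $Z_i$ in a standard Borel space $\mathcal Z$. The record contains the variables to be released. Define

$$\hat Q=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\delta_{Z_i},\qquad Q_n(A)=\frac1n\,\mathrm E\sum_{i\in\mathcal S}I(Z_i\in A),$$

where $\delta_z$ is a point mass. We write $Qf=\int f\,dQ$.

For a fixed population of size $N$ with inclusion probabilities $\pi_i$, the law $Q_n=\sum_{i=1}^N(\pi_i/n)\delta_{Z_i}$ is that of one PPS draw. For a self-weighting design it is the population distribution. Our aim is a subsample that behaves like $m$ independent draws from $Q_n$.

### 2.1. The subsampling algorithm

Fix nested finite partitions $\mathcal P_1,\mathcal P_2,\ldots$ of $\mathcal Z$ that generate its $\sigma$-field, each with at least two cells. For given $L$, let $\hat q$ and $q_n$ be the vectors of probabilities of the $d$ cells of $\mathcal P_L$ under $\hat Q$ and $Q_n$. Put $\Sigma(q)=\mathrm{diag}(q)-qq^{\mathrm T}$.

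**Condition C1.** We have $|\mathcal S|/n\to1$ in probability. For each $L$, the vector $q_n$ converges to a vector $q$ with positive entries, and $\sqrt n(\hat q-q_n)$ converges in distribution to $N(0,V_L)$. The producer has a consistent, positive semidefinite estimator $\hat V_L$ of $V_L$ whose rows sum to zero. Finally,

$$\delta=\max\Big\{1,\ \sup_L\ \max_{a\text{ nonconstant}}\frac{a^{\mathrm T}V_La}{a^{\mathrm T}\Sigma(q)a}\Big\}<\infty .$$

The inner maximum is the largest generalized design effect of the table defined by $\mathcal P_L$, relative to PPS sampling with replacement. Limit theorems of the required kind are given by Hájek (1964) and Krewski and Rao (1981). Normality does not follow from low-order inclusion probabilities alone (Chen, 2026).

Choose a nonrandom size $m$ and a constant $\alpha\in(0,1)$ such that

$$m/n\to\rho>0,\qquad \rho(\delta+\alpha^{-1}-1)<1. \tag{2.1}$$

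This is possible for every $\rho\in(0,1/\delta)$, and it implies $\rho<\alpha$.

*Step 1.* Keep each record independently with probability $\alpha$. Let $K_c$ be the number kept in cell $c$ of $\mathcal P_L$, and put $\tilde q=K/\sum_cK_c$.

*Step 2.* Draw $\zeta\sim N(0,\hat R)$, where

$$\hat R=\Big\{1-\frac mn(\alpha^{-1}-1)\Big\}\Sigma(\tilde q)-\frac mn\hat V_L. \tag{2.2}$$

Obtain $M$ by rounding the first $d-1$ coordinates of $m\tilde q+\sqrt m\,\zeta$ to the nearest integers and choosing the last so that $\sum_cM_c=m$.

*Step 3.* In each cell, select $M_c$ of the $K_c$ records by simple random sampling without replacement. Release the selected records in random order as the file $\mathbf Z^*=(Z_1^*,\ldots,Z_m^*)$.

The algorithm returns a failure symbol if some $K_c=0$, if $\hat R$ is not positive semidefinite, or if some $M_c\notin[0,K_c]$. The noise in Step 2 raises the covariance of the cell counts to the multinomial covariance.

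We let $L=L_n\to\infty$ *sufficiently slowly*. This means $L_n\le\bar L_n$, where the sequence $\bar L_n\to\infty$ is supplied by Lemma 1. It does not depend on the analysis to be performed on the file.

### 2.2. Empirical likelihood ratio tests with standard limits

In this subsection the populations are fixed, and probability refers to the design and the algorithm. Let $\mathbb G_n=\sqrt n(\hat Q-Q_n)$, and let $Q^*$ be the empirical distribution of $\mathbf Z^*$.

**Condition C2.** The class $\mathcal F$ is uniformly bounded and of VC type, meaning that its $\eta$-covering numbers in every $L^2$ probability norm are at most $(C/\eta)^v$. Let $\mathcal H$ be the linear span of $\mathcal F$ and the cell indicators. There are a law $Q$ and a constant $\kappa$ such that:

(a) For each $h\in\mathcal H$, we have $Q_nh\to Qh$, and $\hat Qh^2\to Qh^2$ in probability. Also $\sup_{f,f'\in\mathcal F}|(\hat Q-Q)ff'|\to0$ in probability.

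(b) For each $h\in\mathcal H$, the variable $\mathbb G_nh$ has a centered normal limit with variance at most $\kappa Qh^2$. The process $\mathbb G_n$ is asymptotically $L^2(Q)$-equicontinuous on $\mathcal F$.

This condition concerns only the original sample.

**Theorem 1.** *Suppose that Conditions C1–C2 and (2.1) hold, and that $L_n\to\infty$ sufficiently slowly. Then the probability of failure tends to zero, and $\sqrt m(Q^*-Q_n)$ converges weakly in $\ell^\infty(\mathcal F)$ to the $Q$-Brownian bridge. Moreover, $\sup_{f,f'\in\mathcal F}|(Q^*-Q)ff'|\to0$ in probability.*

Now let $Z_i=(X_i,Y_i,w_i)$ with $w_i=n/(N\pi_i)$. Let $g(x,y,\theta)$ be an estimating function of dimension $r\ge p$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$. Put $\psi_\theta(z)=wg(x,y,\theta)$, so that

$$Q_n\psi_\theta=U_N(\theta)=\frac1N\sum_{i=1}^Ng(X_i,Y_i,\theta).$$

The sample empirical likelihood criterion of Zhao, Haziza and Wu (2022), computed from the file, is

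$$l^*(\theta)=\sup_\lambda\sum_{j=1}^m\log\{1+\lambda^{\mathrm T}\psi_\theta(Z_j^*)\}.$$

The supremum is over those $\lambda$ for which every logarithm is defined. Let $\hat\theta^*$ minimize $l^*$ up to $o_p(1)$.

**Condition C3.** The census parameters $\theta_N$ converge to an interior point $\theta_0$ of $\Theta$. For each $\eta>0$, we have $\liminf_n\inf_{|\theta-\theta_0|\ge\eta}|U_N(\theta)|>0$. Along every sequence $\theta\to\theta_0$,

$$U_N(\theta)=\Gamma(\theta-\theta_N)+o(|\theta-\theta_N|+n^{-1/2}),$$

where $\Gamma$ has rank $p$. The map $\theta\mapsto\psi_\theta$ is $L^2(Q)$-continuous at $\theta_0$, and $W=Q\psi_{\theta_0}\psi_{\theta_0}^{\mathrm T}$ is nonsingular.

**Corollary 1.** *Suppose that Condition C3 and the assumptions of Theorem 1 hold, with $\mathcal F$ containing the coordinates of all $\psi_\theta$.*

*(i) The vector $\sqrt m(\hat\theta^*-\theta_N)$ converges in distribution to $N\{0,(\Gamma^{\mathrm T}W^{-1}\Gamma)^{-1}\}$.*

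*(ii) Let $\Phi:\mathbb R^p\to\mathbb R^k$ be continuously differentiable, with derivative of rank $k$ at $\theta_0$. If $\Phi(\theta_N)=0$, then*

$$2\Big\{\inf_{\theta\in\Theta:\,\Phi(\theta)=0}l^*(\theta)-\inf_{\theta\in\Theta}l^*(\theta)\Big\}\to\chi^2_k\quad\text{in distribution}.$$

The user needs no joint inclusion probabilities, cluster labels or replication weights. For quantile regression, the test also needs no kernel estimate of $\Gamma$. The producer does not need to know $g$ or $\Phi$.

## 3. Equivalence to an Independent Sample and Its Optimality

### 3.1. Total variation equivalence and variable selection

Weak convergence does not cover all procedures. High-dimensional variable selection, for instance, depends on finer features of the data. To cover every procedure we need convergence in the total variation distance $d_{TV}$. We now allow the records to be random, and Condition C1 refers to the joint law of the records and the sample.

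**Condition C4.** There is a $\sigma$-field $\mathcal D$ that determines $\mathcal S$, given which the sampled records are independent with laws $P_i\ll Q_n$. Let $\phi_i=dP_i/dQ_n$ and $\phi_i^\perp=\phi_i-\Pi_L\phi_i$, where $\Pi_L$ is conditional expectation given $\mathcal P_L$ under $Q_n$. With norms in $L^2(Q_n)$, put

$$A_n=\frac1n\Big\{\sum_{i\in\mathcal S}\|\phi_i\|^2+\Big\|\sum_{i\in\mathcal S}\phi_i-n\Big\|^2\Big\},\qquad
\epsilon_{n,L}=\frac1n\Big\{\sum_{i\in\mathcal S}\|\phi_i^\perp\|^2+\Big\|\sum_{i\in\mathcal S}\phi_i^\perp\Big\|^2\Big\}.$$

Then $\sup_n\mathrm EA_n<\infty$ and $\lim_{L\to\infty}\limsup_n\mathrm E\epsilon_{n,L}=0$.

The $\sigma$-field $\mathcal D$ may contain design variables and unobserved cluster effects. The algorithm does not need to know the laws $P_i$. The quantity $\|\phi_i\|^2-1$ is a chi-square divergence that measures how much a record reveals about its stratum and cluster.

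The second terms in $A_n$ and $\epsilon_{n,L}$ are controlled by the first whenever

$$\mathrm{Var}\sum_{i\in\mathcal S}P_if\le\kappa\,\mathrm E\sum_{i\in\mathcal S}(P_if)^2\qquad\text{for all }f\in L^2(Q_n). \tag{3.1}$$

To see this, sum (3.1) over an orthonormal basis of $L^2(Q_n)$, or of the range of $I-\Pi_L$. Inequality (3.1) holds with $\kappa=b$ for independent blocks of at most $b$ units. For nonrandom $P_i$, splitting $P_if$ into positive and negative parts gives (3.1) with $\kappa=2$ whenever $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$.

The first terms satisfy Condition C4 if, for example, the $\phi_i$ are uniformly bounded and uniformly equicontinuous and the cell diameters tend to zero. Section 3.2 gives a case that needs no smoothness.

**Theorem 2.** *Suppose that Conditions C1 and C4 and (2.1) hold, and that $L_n\to\infty$ sufficiently slowly. Then*

$$\Delta_n=d_{TV}\{\mathrm{Law}(\mathbf Z^*),\,Q_n^{\otimes m}\}\to0 .$$

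Every limiting probability statement that holds for $m$ independent draws from $Q_n$ therefore holds for the file. This includes bootstrap validity and nonstandard limit distributions. It also includes the oracle property of any variable selection method whose iid assumptions are met by $Q_n$, such as that of Leng and Tang (2012). The space $\mathcal Z$ may be infinite-dimensional, so the number of covariates in use may grow with $m$.

With negligible sampling fractions, the conclusion has a design-based form. Let $\mathcal F_N$ denote the records of the finite population.

**Corollary 2.** *In addition to the assumptions of Theorem 2, suppose that the population records are independent with nonrandom laws $P_i$, that $\mathcal S$ is independent of them, and that $\hat V_L$ uses no unsampled records. Then, for every measurable set $B$,*

$$\mathrm E\big|\mathrm P(\mathbf Z^*\in B\mid\mathcal F_N)-Q_n^{\otimes m}(B)\big|\le\Delta_n+\tfrac12\big(\max_i\pi_i\big)^{1/2}.$$

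The design may depend on the laws $P_i$, so this covers informative stratification and clustering.

### 3.2. The effective sample size is optimal

Consider the following *cluster model*. The space $\mathcal Z$ is infinite, and the sample consists of $J$ iid clusters of a fixed size $b$, so that $n=bJ$. Given a latent variable $\xi$, the records of a cluster are independent with laws $P_{\xi,1},\ldots,P_{\xi,b}$. The law $Q=b^{-1}\sum_j\mathrm EP_{\xi,j}$ gives every cell positive probability, and

$$\sum_{j=1}^b\mathrm E\,\|dP_{\xi,j}/dQ\|^2_{L^2(Q)}<\infty. \tag{3.2}$$

Let $\Lambda$ be the law of a cluster. A procedure that knew $\Lambda$ could simply simulate from $Q$, so an optimality statement must require validity at nearby laws. For bounded $f$, define $d\Lambda_t\propto\exp\{t\sum_jf(z_j)\}\,d\Lambda$, and let $Q^{(t)}$ be the corresponding law of a record.

Call $\rho$ *attainable* if, for every bounded $f$, there are $t_0>0$ and a procedure with the following property. Its output has size $m$ with $m/n\to\rho$, and under each $\Lambda_t$ with $|t|<t_0$ its total variation distance from $(Q^{(t)})^{\otimes m}$ tends to zero. The procedure may be any randomized function of the records and cluster labels. It may depend on $\Lambda$ and $f$, but not on $t$.

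**Theorem 3.** *In the cluster model, Conditions C1 and C4 hold, and*

$$\delta=\sup_f\frac{\mathrm{Var}\sum_{j=1}^bf(Z_j)}{b\,\mathrm{Var}_Qf}\in[1,b], \tag{3.3}$$

*where $f$ ranges over nonconstant elements of $L^2(Q)$.*

*(i) Every $\rho\in(0,1/\delta)$ is attained by the algorithm of Section 2.1. One may take $b\hat V_L$ to be the sample covariance of the cluster cell counts, and use any $L_n\to\infty$ with $\min_{c\in\mathcal P_{L_n}}Q(c)\ge1/\log n$.*

*(ii) No $\rho>1/\delta$ is attainable.*

*(iii) Suppose that $P_{\xi,j}$ does not depend on $j$ and that $\delta>1$. If a subsample of size $m$, with $m/n\to\rho$, is selected independently of the records and its distance from $Q^{\otimes m}$ tends to zero, then $\rho\le1/b$.*

As an example, take the normal random-intercept model with intracluster correlation $\tau\in(0,1)$. By Mehler's formula, the Hermite polynomial of degree $k$ has intracluster correlation $\tau^k$. Each expectation in (3.2) equals $1/(1-\tau)$, and

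$$\frac n\delta=\frac{n}{1+(b-1)\tau}.$$

This is Kish's formula, and the algorithm attains it without using normality. For $b=20$ and $\tau=0.02$, the optimal fraction is about 72%, whereas selection that ignores the records is limited to 5%.

## 4. Practical Implementations

The producer needs only cell counts and their estimated covariance. Let $\hat\delta$ be the larger of one and the largest estimated design effect for $\mathcal P_{L_n}$. The design effects increase with $L$, so $\hat\delta$ is consistent when $L_n$ grows slowly enough. Rounding $\hat\delta$ up to a fixed grid that does not contain $\delta$ gives a value that is constant with probability tending to one. It can therefore be used to choose $m$ and $\alpha$.

Theorem 1 allows exact survey weights in the records. Condition C4 can fail if those weights identify the units. Bounded weights may instead be rounded at random, without bias, to a fixed finite grid. This leaves $Q_n\psi_\theta$ unchanged.

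The discarded records can be reused. If $k\rho<\alpha$, Steps 2 and 3 can be run $k$ times without repeating a record. Each file then has the properties above, although the files are dependent. Taking $k=\lceil\delta\rceil$, with $\alpha$ near one and $\rho$ near $1/k$, uses all but an arbitrarily small fraction of the sample.

## 5. Additional Remarks

Condition C1 alone does not imply the conclusion of Theorem 2. Let the $Z_i$ be independent and uniform on $((i-1)/n,i/n]$, for $i=1,\ldots,n$. Condition C1 holds for dyadic partitions with $V_L=0$. No subsample has two records in one of these $n$ intervals, whereas an iid uniform sample does with probability tending to one if $m/\sqrt n\to\infty$. Here the record reveals its stratum, which Condition C4 excludes.

Validity for all analyses has a price. In a single file, every estimate has the precision of the least favorable one, and Theorem 3 shows that this is unavoidable in the cluster model. An analyst who has the design information and a single regular parameter should still use the full sample.

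Our results are asymptotic, and we have not studied finite-sample performance. Partitions may need many cells when records contain many variables. We have proved optimality, and given an explicit choice of $L_n$, only in the cluster model.

## Supplementary Material

Below, $C$ and $c_0$ denote positive constants whose values may change.

### S1. The cell counts

Call a sequence $L_n$ *admissible* if $d=o(\sqrt n)$ and the following hold.

(a) For some nonrandom matrices $R_n$, the total variation distance between the conditional law of $\zeta$ and $N(0,R_n)$ tends to zero in probability.

(b) The probability of failure tends to zero.

(c) The total variation distance between the law of $M$ and $\mathrm{Multinomial}(m,q_n)$ tends to zero.

By (a), drawing $\zeta$ independently from $N(0,R_n)$ changes the joint law of all variables by $o(1)$. We call this version the *ideal algorithm*.

**Lemma 1.** *Under Condition C1 and (2.1), there is a sequence $\bar L_n\to\infty$ such that every sequence $L_n\le\bar L_n$ is admissible.*

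*Proof.* First fix $L$ and write $\Sigma=\Sigma(q)$. Given the sample, the $K_c$ are independent binomial variables. By the central limit theorem and the delta method, the conditional law of $\sqrt n(\tilde q-\hat q)$ converges in probability to $N\{0,(\alpha^{-1}-1)\Sigma\}$. Hence $X_n=\sqrt m(\tilde q-q_n)$ converges in distribution to $N(0,\Sigma-R)$, where

$$R=\{1-\rho(\alpha^{-1}-1)\}\Sigma-\rho V_L\succeq\{1-\rho(\delta+\alpha^{-1}-1)\}\Sigma. \tag{S.1}$$

Delete the last coordinate, so that $\Sigma$ and $R$ are nonsingular. Since $\hat R\to R$ in probability, (a) holds with $R_n=R$. Since $M_c/n\to\rho q_c$ and $K_c/n\to\alpha q_c$ in probability, with $0<\rho<\alpha$, (b) holds.

Let $\gamma_R$ be the $N(0,R)$ density. In the ideal algorithm, $X_n+\zeta$ has density $\mathrm E\gamma_R(x-X_n)$, which converges pointwise to $\gamma_\Sigma(x)$. By Scheffé's lemma, the convergence holds in total variation. Thus $M$ is within $o(1)$ in total variation of a rounded $N(mq_n,m\Sigma)$ vector. The multinomial local limit theorem gives (c).

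Let $e_{n,L}$ be the sum of $d/\sqrt n$, the expected distance in (a), and the quantities in (b) and (c). We have shown that $e_{n,L}\to0$ for each $L$. Choose $\bar L_n\to\infty$ such that $\max_{L\le\bar L_n}e_{n,L}\to0$. ∎

We prove Theorems 1 and 2 for every admissible sequence $L_n\to\infty$.

### S2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $D_n=\sqrt m(Q^*-\hat Q)$. Let $\mathcal C$ be a uniformly bounded class of VC type. Let $E_n$ be the event that there is no failure, $|\mathcal S|\le2n$, and $\sup_{h\in\mathcal C}\hat Qh^2\le\eta^2$. We claim that

$$\mathrm E\Big\{I(E_n)\sup_{h\in\mathcal C}|D_nh|\Big\}\le C\eta^{1/2}+o(1), \tag{S.2}$$

where $C$ depends only on $\rho$ and on the bound and covering constants of $\mathcal C$.

Let $\tilde Q$ be the empirical distribution after Step 1, and put $Q^\circ=\sum_c(M_c/m)\tilde Q(\cdot\mid c)$. On $E_n$, both $\tilde Q$ and $Q^\circ$ are bounded by $(2n/m)\hat Q$. Write

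$$D_n=\sqrt m(\tilde Q-\hat Q)+\sqrt m(Q^\circ-\tilde Q)+\sqrt m(Q^*-Q^\circ).$$

Given the sample and the number kept, the first term is the error of a simple random sample of size at least $m$. Given Steps 1 and 2, the third is the error of a stratified simple random sample. Replacing these samples by samples with replacement can only increase the expected suprema (Hoeffding, 1963; van der Vaart and Wellner, 1996, Proposition A.1.9).

For independent draws, symmetrization and Dudley's entropy bound give an upper bound $C\,\mathrm E\hat\sigma^{1/2}$, where $\hat\sigma^2$ is the largest empirical second moment over $\mathcal C$. The same inequalities, applied to the class of squares, give $\mathrm E\hat\sigma^2\le C\eta^2+Cm^{-1/2}$. This controls the first and third terms.

The second term, evaluated at $h$, equals

$$\sum_c\zeta_c\tilde Q(h\mid c)+O(d/\sqrt m).$$

Since $\hat R\preceq\Sigma(\tilde q)$, the sum is conditionally a Gaussian process whose increments have variance at most $\tilde Q(h-h')^2$. Dudley's bound completes the proof of (S.2).

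Now $\sqrt m(Q^*-Q_n)=(m/n)^{1/2}\mathbb G_n+D_n$. Apply (S.2) to differences $f-f'$ with small $L^2(Q)$ norm. Together with Condition C2, this gives asymptotic equicontinuity. Applying (S.2) to the products $ff'$ gives the assertion on second moments.

It remains to identify the finite-dimensional limits. Let $f$ be in the span of $\mathcal F$, fix $\ell$, and put $f_\ell=\mathrm E_Q(f\mid\mathcal P_\ell)$. For $L_n\ge\ell$, the variable $Q^*f_\ell$ is a function of $M$. By (c), $\sqrt m(Q^*-Q_n)f_\ell$ converges to $N(0,\mathrm{Var}_Qf_\ell)$. Martingale convergence gives $Q(f-f_\ell)^2\to0$. By Condition C2 and (S.2), the contribution of $f-f_\ell$ vanishes in probability as $n\to\infty$ and then $\ell\to\infty$. The Cramér–Wold device finishes the proof. ∎

*Proof of Corollary 1.* Condition C3 gives $U_N(\theta_N)=o(n^{-1/2})$ and $Q\psi_{\theta_0}=0$. By Theorem 1, $G_m=\sqrt m\,Q^*\psi_{\theta_N}$ converges to $N(0,W)$. Uniformly for $\theta=\theta_N+h/\sqrt m$ with $h$ bounded,

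$$\sqrt m\,Q^*\psi_\theta=G_m+\Gamma h+o_p(1),\qquad Q^*\psi_\theta\psi_\theta^{\mathrm T}=W+o_p(1).$$

The functions $\psi_\theta$ are bounded. A second-order expansion of the concave objective at $\lambda=O(m^{-1/2})$ therefore gives

$$2l^*(\theta)=(G_m+\Gamma h)^{\mathrm T}W^{-1}(G_m+\Gamma h)+o_p(1). \tag{S.3}$$

For arbitrary $\theta$, take $\lambda$ to be a small fixed multiple of $Q^*\psi_\theta$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $l^*(\theta)\ge c_0m|Q^*\psi_\theta|^2$. Since $l^*(\theta_N)=O_p(1)$, restricted and unrestricted approximate minimizers satisfy $U_N(\theta)=O_p(m^{-1/2})$. By Condition C3 they lie within $O_p(m^{-1/2})$ of $\theta_N$.

Minimizing (S.3) over $h$ proves (i). The rescaled null set converges locally to a subspace of codimension $k$. The difference of the two minima is then, up to $o_p(1)$, the squared norm of a rank-$k$ orthogonal projection of $W^{-1/2}G_m$. This proves (ii). ∎

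### S3. Approximate sufficiency of the cell counts

In this section $n$, $Q=Q_n$, the index set $\mathcal S$ and the densities $\phi_i\in L^2(Q)$ are fixed. Draw independent records with these densities and keep each with probability $\alpha$. Let $\mathcal X$ be the unordered collection of kept records. Obtain $\mathcal X^L$ by replacing each record with an independent draw from $Q$ conditioned on its cell in $\mathcal P_L$. Define an operator on $L^2(Q)$ by

$$Tf=\frac\alpha n\sum_{i\in\mathcal S}\langle\phi_i,f\rangle\phi_i .$$

**Lemma 2.** *If $\|T\|\le t<1$, then*

$$d_{TV}^2\{\mathrm{Law}(\mathcal X),\mathrm{Law}(\mathcal X^L)\}\le\frac{2\epsilon_{n,L}}{1-t}\exp\Big(\frac{3A_n}{1-t}\Big).$$

*Proof.* Suppose first that $\mathcal Z=\{1,\ldots,D\}$ and that every $Q(j)$ is positive. Identify a collection of records with its count vector, and put $\mu_j=\alpha nQ(j)$.

*A Gaussian representation.* The orthonormal Charlier polynomials $C_a$ for the Poisson law with mean $\mu$ form a complete system, with generating function

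$$(1+x/\sqrt\mu)^ke^{-\sqrt\mu x}=\sum_{a\ge0}C_a(k)\frac{x^a}{\sqrt{a!}}.$$

The monomials $x^a/\sqrt{a!}$ are orthonormal under the standard complex normal law. For a finitely supported signed measure $\nu$ on count vectors, put

$$F_\nu(x)=\sum_k\nu(k)\prod_{j=1}^D(1+x_j/\sqrt{\mu_j})^{k_j}e^{-\sqrt{\mu_j}x_j}.$$

Let $x$ have independent standard complex normal coordinates, and let $\mathrm{Poi}_\mu$ be the product Poisson law with means $\mu_j$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\Big\{\sum_k|\nu(k)|\Big\}^2\le\sum_k\frac{\nu(k)^2}{\mathrm{Poi}_\mu(k)}=\mathrm E|F_\nu(x)|^2. \tag{S.4}$$

Identify $f\in L^2(Q)$ with the vector having coordinates $f(j)Q(j)^{1/2}$. Put

$$v_i=(\alpha/n)^{1/2}\phi_i,\qquad u=(\alpha/n)^{1/2}\Big(\sum_i\phi_i-n\Big).$$

Then $T=\sum_iv_iv_i^{\mathrm T}$, $\mathrm{tr}\,T+|u|^2\le A_n$, and $\sum_i|v_i^\perp|^2+|u^\perp|^2\le\epsilon_{n,L}$. By independence, the transform of the law of $\mathcal X$ is

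$$F(x)=e^{u^{\mathrm T}x}\prod_i(1+v_i^{\mathrm T}x)e^{-v_i^{\mathrm T}x}.$$

Passing to $\mathcal X^L$ replaces $\phi_i$ by $\Pi_L\phi_i$. Since $\Pi_L$ is an orthogonal projection that fixes constants, the transform of the law of $\mathcal X^L$ is $F(\Pi_Lx)$.

Expand $F$ in monomials, using real orthonormal coordinates adapted to $\Pi_L$. The difference $F(x)-F(\Pi_Lx)$ consists of the monomials of positive degree in the coordinates annihilated by $\Pi_L$. In $\mathrm E|(I-\Pi_L)\nabla F|^2$, the squared norm of each monomial is multiplied by that degree. Hence (S.4) gives

$$4d_{TV}^2\le\mathrm E|F(x)-F(\Pi_Lx)|^2\le\mathrm E|(I-\Pi_L)\nabla F(x)|^2. \tag{S.5}$$

*The gradient.* The derivative of $(1+y)e^{-y}$ is $-ye^{-y}$. For complex $y$,

$$|(1+y)e^{-y}|^2=(1+2\,\mathrm{Re}\,y+|y|^2)e^{-2\,\mathrm{Re}\,y}\le e^{|y|^2},\qquad |ye^{-y}|\le|y|e^{(1+|y|^2)/2}.$$

Put $Y=\sum_i|v_i^{\mathrm T}x|^2=\bar x^{\mathrm T}Tx$. The product rule and the Cauchy–Schwarz inequality yield

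$$|(I-\Pi_L)\nabla F|^2\le\Big(|u^\perp|+e^{1/2}\sum_i|v_i^\perp|\,|v_i^{\mathrm T}x|\Big)^2e^{2\,\mathrm{Re}\,u^{\mathrm T}x+Y}\le\epsilon_{n,L}(1+eY)\,e^{2\,\mathrm{Re}\,u^{\mathrm T}x+Y}.$$

Let $\beta=(1-t)/2$ and $T'=(1+\beta)T$. Then $1+eY\le(e/\beta)e^{\beta Y}$ and $\|T'\|\le1-\beta$. Gaussian integration gives

$$\mathrm E\exp(2\,\mathrm{Re}\,u^{\mathrm T}x+\bar x^{\mathrm T}T'x)=\frac{\exp\{u^{\mathrm T}(I-T')^{-1}u\}}{\det(I-T')}\le\exp\Big(\frac{|u|^2+\mathrm{tr}\,T'}{\beta}\Big)\le\exp\Big(\frac{3A_n}{1-t}\Big).$$

Here we used $-\log(1-s)\le s/(1-s)$ for $0\le s<1$. Substitution in (S.5) proves the lemma for finite $\mathcal Z$.

*General record spaces.* Apply the finite case to the cell labels in $\mathcal P_{L'}$, where $L'\ge L$. This replaces $\phi_i$ by $\Pi_{L'}\phi_i$, which does not increase $\|T\|$, $A_n$ or $\epsilon_{n,L}$. As $L'\to\infty$, the count vectors generate the $\sigma$-field of finite collections of records. Their total variation distances therefore increase to the distance in the lemma. ∎

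### S4. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* We apply Lemma 2 conditionally on $\mathcal D$. Fix $t\in(\alpha,1)$. We first show that $\mathrm P(\|T\|>t)\to0$.

Fix $\ell$. If $f$ is constant on the cells of $\mathcal P_\ell$, Jensen's inequality gives

$$\langle f,Tf\rangle\le\frac\alpha n\sum_{i\in\mathcal S}P_if^2\le\alpha\|f\|^2\max_{c\in\mathcal P_\ell}\frac{\sum_{i\in\mathcal S}P_i(c)}{nQ_n(c)}.$$

The maximum tends to one in probability, because $|n^{-1}\sum_iP_i(c)-Q_n(c)|\le(A_n/n)^{1/2}$. If $\Pi_\ell f=0$, then $\langle f,Tf\rangle\le\epsilon_{n,\ell}\|f\|^2$. The triangle inequality gives

$$\|T\|^{1/2}\le\alpha^{1/2}+\epsilon_{n,\ell}^{1/2}+o_p(1).$$

Markov's inequality and Condition C4 prove the claim, on letting $n\to\infty$ and then $\ell\to\infty$.

Next, $A_n=O_p(1)$. Since $\epsilon_{n,L}$ decreases in $L$, we also have $\epsilon_{n,L_n}\to0$ in probability. By Lemma 2, the conditional distance between $\mathcal X$ and $\mathcal X^{L_n}$ tends to zero in probability. This distance is bounded by one, so the unconditional distance tends to zero too.

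Steps 2 and 3 of the ideal algorithm use the data only through $\mathcal X$. Applying them to $\mathcal X^{L_n}$ instead changes the law of the output by $o(1)$ and leaves the law of $(K,M)$ unchanged. After this replacement, given $(K,M)$ and no failure, the output is a random ordering of independent records, of which $M_c$ have law $Q_n(\cdot\mid c)$. An iid sample from $Q_n$ has the same conditional law given its cell counts. Properties (b) and (c) of admissibility complete the proof. ∎

*Proof of Corollary 2.* Let $p(s)=\mathrm P(\mathcal S=s)$ and $h_s=\mathrm P(\mathbf Z^*\in B\mid\mathcal S=s,\mathcal F_N)$. The variable $h_s$ lies in $[0,1]$ and depends only on the records in $s$. Write its Hoeffding decomposition as $h_s=\sum_{a\subset s}h_{s,a}$. Components with different index sets $a$ are orthogonal, so

$$\mathrm{Var}\sum_sp(s)h_s=\sum_{a\ne\emptyset}\mathrm E\Big\{\sum_{s\supset a}p(s)h_{s,a}\Big\}^2\le\sum_{a\neq\emptyset}\mathrm P(a\subset\mathcal S)\sum_{s\supset a}p(s)\,\mathrm Eh_{s,a}^2\le\frac14\max_i\pi_i.$$

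The variable $\sum_sp(s)h_s$ equals $\mathrm P(\mathbf Z^*\in B\mid\mathcal F_N)$, and its mean is within $\Delta_n$ of $Q_n^{\otimes m}(B)$. ∎

### S5. Proof of Theorem 3

The convergence statements in Condition C1 follow from the iid limit theorems for clusters. Condition C4 follows from (3.1) with $\kappa=b$, martingale convergence in $L^2(Q)$, and dominated convergence under (3.2).

Put $V(f)=b^{-1}\mathrm{Var}\sum_jf(Z_j)$. Then $V(f)\le b\,\mathrm{Var}_Qf$. The supremum in (3.3) is therefore at most $b$, and it equals the supremum over functions that are constant on the cells of some $\mathcal P_L$. The space $L^2(Q)$ is infinite-dimensional. For an orthonormal sequence $f_k$ with $Qf_k=0$, conditioning on $\xi$ gives

$$V(f_k)\ge1-b^{-1}\sum_j\mathrm E(P_{\xi,j}f_k)^2.$$

The right side tends to one by Bessel's inequality and (3.2). This proves (3.3).

*Part (i).* Exponential tilting preserves conditional independence. It changes the laws of $\xi$, of the records given $\xi$, and of a cluster by factors between $e^{-C|t|}$ and $e^{C|t|}$. The same is true of $Q$. Hence $\Lambda_t$ belongs to the cluster model. Variances change by at most the same factors, so the value of $\delta$ under $\Lambda_t$ tends to its value under $\Lambda$ as $t\to0$. One choice of $\alpha$ thus satisfies (2.1) for all small $t$.

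It remains to prove admissibility when every cell has probability at least $c_0/\log n$. In that case $d=O(\log n)$. Define $R_n$ by (2.2) with the true $q$ and $V_L$, and delete the last coordinate. As in (S.1), $R_n\succeq c_0\Sigma(q)$ for large $n$. Also $\|\Sigma(q)^{-1}\|=O(\log^2n)$. Chebyshev's inequality gives $\|\hat R-R_n\|=O_p(n^{-1/3})$. Thus $R_n^{-1/2}(\hat R-R_n)R_n^{-1/2}$ tends to zero in probability in Frobenius norm, which gives (a).

The deviations of $K_c/n$ from $\alpha q_c$, and of $M_c/m$ from $q_c$, are uniformly $O_p(n^{-1/3})$. This gives (b).

Up to a factor $1+O_p(n^{-1/2})$, the vector $X_n=\sqrt m(\tilde q-q)$ equals

$$\frac{\sqrt m}{\alpha n}\sum_{i\text{ kept}}(e_i-q),$$

where $e_i$ is the cell indicator vector of $Z_i$. Grouped by clusters, this is a sum of independent centered vectors $y_j$ of norm $O(n^{-1/2})$, with total covariance $\Sigma(q)-R_n$.

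Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10) states that, for any $\eta>0$, there is a centered normal vector $G$ with the same covariance such that

$$\mathrm P\Big(\Big|\sum_jy_j-G\Big|>3\eta\Big)\le CB(1+|\log B|/d),\qquad B=d\eta^{-3}\sum_j\mathrm E|y_j|^3.$$

Taking $\eta=n^{-1/7}$ gives $|R_n^{-1/2}(X_n-G)|\to0$ in probability. Adding an independent $N(0,R_n)$ vector shows that, in the ideal algorithm, $X_n+\zeta$ is within $o(1)$ of $N\{0,\Sigma(q)\}$ in total variation.

Finally, the set $\{k:\max_c|k_c-mq_c|\le m^{3/5}\}$ has multinomial probability tending to one. On this set, Stirling's formula shows that the log ratio of the multinomial probability to the rounded normal probability is $O\{m^{-1/5}(\log n)^C\}$. This proves (c), and the proof of Theorem 2 applies.

*Part (ii).* Suppose that $\rho>1/\delta$ is attainable. Choose a bounded $f$ with $\rho V(f)>\mathrm{Var}_Qf>0$. Write $V_t(f)$ for $V(f)$ under $\Lambda_t$. The laws $\Lambda_t$ form a regular exponential family with Fisher information $bV_t(f)$, and $dQ^{(t)}f/dt=V_t(f)$.

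Let $\bar f$ be the mean of $f$ over the output. By total variation convergence, for each $|t|<t_0$,

$$\sqrt J(\bar f-Q^{(t)}f)\to N\Big(0,\frac{\mathrm{Var}_{Q^{(t)}}f}{b\rho}\Big)\quad\text{in distribution}.$$

We use the almost everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9). It concerns models that are differentiable in quadratic mean with nonsingular information. If a standardized estimator of a differentiable functional has a limit law at every parameter value, then at almost every value that law is a convolution with the centered normal law whose variance is the information bound.

Here the information bound is $V_t(f)/b$. Thus $\mathrm{Var}_{Q^{(t)}}f\ge\rho V_t(f)$ for almost every $|t|<t_0$. Both sides are continuous, so the inequality holds at $t=0$. This contradicts the choice of $f$.

*Part (iii).* Since $\delta>1$, there is a bounded $f$ with $Qf=0$, $Qf^2=1$ and $\tau=\mathrm E(P_\xi f)^2>0$. Suppose that $\rho>1/b$, and let $k_j$ records be selected from cluster $j$. Given the selection, $\sqrt m\,\bar f$ is a sum of independent centered terms bounded by $C/\sqrt m$. Its variance is

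$$1+\frac\tau m\sum_{j=1}^Jk_j(k_j-1)\ge1+\tau(m/J-1)\to1+\tau(b\rho-1)>1.$$

The Berry–Esseen theorem applies uniformly over selections. It gives $\limsup_n\mathrm P(|\sqrt m\,\bar f|\le1)<\mathrm P\{|N(0,1)|\le1\}$. Under $Q^{\otimes m}$ the probability converges to the right side, which is a contradiction. ∎
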